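# A Sharp Fourth-Power Scaling Threshold for the Projection and Contraction Method on P-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction (PC) method converges linearly for solvable linear complementarity problems with a positive semidefinite matrix, whatever positive factor multiplies the data. We determine how far this carries over to P-matrices. Let $\kappa(M)$ be $\|M\|$ divided by the distance from $M$ to the nearest matrix that is not a P-matrix. For every constant relaxation factor $\gamma\in(0,2)$ and every $L>0$, we construct a P-matrix problem of order at most six, with $\|M\|=L$ and $\kappa(M)\le C(\gamma)(1+L)^{1/4}$, on which the method fails from some starting point. Conversely, the method converges globally and linearly on every P-matrix problem with $\|M\|\ge 500\,\kappa(M)^4/(2-\gamma)$. The scale needed to guarantee convergence is therefore of order exactly $\kappa^4$, whereas order $\kappa$ suffices for linear equations. For the two other step-size rules discussed by He, no such threshold exists.

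## 1. Introduction

Given an $l\times l$ matrix $M$, a vector $q\in\mathbb R^l$ and a set $J\subset\{1,\dots,l\}$, consider the problem

$$
\text{(GLCP)}\qquad
\begin{cases}
u_i\ge0,\quad (Mu+q)_i\ge0,\quad u_i(Mu+q)_i=0, & i\in J,\\
(Mu+q)_i=0, & i\notin J.
\end{cases}\tag{1}
$$

For positive semidefinite $M$, He [7] introduced a PC method that uses one product with $M$ and one with $M^T$ per iteration. In [8] he gave it a new step-size rule and obtained global linear convergence for all relaxation factors in $(0,2)$. The later analyses of this method and its relatives [9–12] assume monotonicity or a weakened form of it.

The other classical matrix class for (1) is that of the P-matrices, whose principal minors are all positive. Such problems can be solved by descent on a merit function [6] or by projection methods for a nonconvex feasibility problem [1], while the plain Newton-min method can cycle on them [2]. For the PC method the answer depends on the scale. Replacing $(M,q)$ by $(\beta M,\beta q)$ with $\beta>0$ preserves the solution and the condition number $\kappa(M)$, but changes the iterates.

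The main result of this paper is a lower bound. For every constant relaxation factor, the algorithm of [8] can fail on P-matrices whose norm is of order $\kappa(M)^4$. A matching convergence theorem shows that the exponent 4 is exact. We know of no published bound on this threshold in either direction.

Section 2 introduces the condition number, and Section 3 recalls the algorithm. Section 4 constructs the examples, Section 5 proves the matching upper bound, and Section 6 draws some consequences.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_{\min}$ is the smallest singular value, and $[\,\cdot\,]_+$ is the componentwise positive part. Superscripts count iterations, and $P_\Omega$ is the orthogonal projection onto $\Omega$.

## 2. Theoretical Background

Let $\Omega=\{u\mid u_i\ge0\text{ for }i\in J\}$. Its dual cone is $\Omega^+=\{w\in\Omega\mid w_i=0\text{ for }i\notin J\}$. With $w=Mu+q$, put

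$$
e(u)=u-P_\Omega[u-w],\qquad g(u)=M^Te(u)+w. \tag{2}
$$

Thus $e_i=\min\{u_i,w_i\}$ for $i\in J$ and $e_i=w_i$ otherwise. The solutions of (1) are the zeros of $e$. If $M$ is a P-matrix, there is exactly one solution $u^*$, because eliminating the free variables leaves a standard complementarity problem with a P-matrix [4].

For a P-matrix $M$, define

$$
m(M)=\inf\{\sigma_{\min}(M+D)\mid D\ge0\text{ diagonal}\},\qquad \kappa(M)=\frac{\|M\|}{m(M)}\ge1. \tag{3}
$$

The number $1/m(M)$ is the perturbation constant of Chen and Xiang [3].

**Lemma 1.** *Let $M$ be a P-matrix. Then $m=m(M)>0$. If $x_ir_i\ge0$ for all $i$, then*

$$
\|Mx+r\|\ge m\|x\|,\qquad \|M^Tx+r\|\ge m\|x\|. \tag{4}
$$

*Proof.* With $\Lambda=(I+D)^{-1}$ we have $(M+D)^{-1}=(I-\Lambda+\Lambda M)^{-1}\Lambda$. For every diagonal $\Lambda$ with entries in $[0,1]$, the determinant of $I-\Lambda+\Lambda M$ is a convex combination of 1 and the principal minors of $M$. It is therefore positive, and compactness gives $m>0$.

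If no $x_i$ vanishes, then $r=Dx$ for a diagonal $D\ge0$, and (4) follows from (3). The general case follows by continuity. ∎

The P-matrices are exactly the matrices that reverse the sign of no nonzero vector [4]. By (4), $M+E$ has this property whenever $\|E\|<m$. On the other hand, a perturbation of norm $\sigma_{\min}(M+D)$ makes $M+D$ singular. Hence $m(M)$ is the distance from $M$ to the set of matrices that are not P-matrices.

## 3. The Algorithm and its Dependence on the Scale

We omit the stopping tolerance, so the sequence is held fixed only when $e(u^k)=0$.

**PC Algorithm** (He [8]). Let $0<\Delta_1\le\Delta_2<2$ and $u^0\in\Omega$. For $k=0,1,\dots$, take $\gamma_k\in[\Delta_1,\Delta_2]$ and set

$$
\rho_k=\frac{\|e(u^k)\|^2}{\|(I+M^T)e(u^k)\|^2},\qquad
u^{k+1}=P_\Omega[u^k-\gamma_k\rho_kg(u^k)]. \tag{5}
$$

For a P-matrix, $(1+\|M\|)^{-2}\le\rho_k\le m^{-2}$.

Two other rules appear in [8]. The *original* rule, from [7], is

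$$
\rho_{\rm prime}=\frac{e(u)^T(Mu+q)}{\|g_B(u)\|^2}, \tag{6}
$$

where $g_B$ is $g$ with the components satisfying $i\in J$, $u_i=0$, $g_i\ge0$ set to zero. The *modified* rule, recommended there for computation, takes the larger of the step sizes (5) and (6). Unless stated otherwise, we use (5).

**Remark.** For linear equations ($J=\emptyset$) a modest scale suffices. In that case $e=M(u-u^*)$, so $(u-u^*)^Tg\ge(1-1/m)\|e\|^2$ and

$$
\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma_k\rho_k(2-\gamma_k-2/m)\|e(u^k)\|^2 .
$$

The method therefore converges once $\|M\|>2\kappa(M)/(2-\Delta_2)$. We shall see that the sign constraints cost three more powers of $\kappa$.

## 4. Nonconvergence Results

**Theorem 1.** *For each $\gamma\in(0,2)$ there is a constant $C(\gamma)$ with the following property. For every $L>0$ there are a problem* (1) *with a P-matrix $M$ of order at most six and a point $u^0\in\Omega$ such that*

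$$
\|M\|=L,\qquad \kappa(M)\le C(\gamma)(1+L)^{1/4},
$$

*and the PC Algorithm with $\gamma_k\equiv\gamma$ satisfies $\inf_k\|e(u^k)\|>0$. For large $L$, all variables are sign-constrained and the iterates are bounded.*

In the example, a series of short steps repairs a slightly violated constraint. Rule (5) then produces one long step, which undoes the repair. The net effect of such a round is an Euler step for a planar system with a periodic orbit. The resulting oscillation keeps the first variable from decreasing.

### 4.1. Construction of the problem

For $c>0$, consider on the nonnegative quadrant the field

$$
\Phi_c(\omega,\psi)=(4\omega-\psi+c,\ 10\omega-2\psi).
$$

Its projected flow follows $\Phi_c$, except that the first component is replaced by zero when it is negative and $\omega=0$.

For $c=1$, the orbit $X(\tau)=(\omega(\tau),\psi(\tau))$ from $(0,1)$ begins with

$$
\omega=1-\exp(\tau)(\cos\tau-\sin\tau),\qquad \psi=4\omega+1-2\exp(\tau)\sin\tau .
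$$

We have $\omega'=2\exp(\tau)\sin\tau$, and the formula for $\omega$ equals 1 at $5\pi/4$ and is negative at 4. So its first positive zero $\tau_*$ lies in $(5\pi/4,4)$, and $70<\psi(\tau_*)<111$. The orbit then slides along $\omega=0$ with $\psi'=-2\psi$ until it returns to $(0,1)$.

Thus $X$ is periodic. Its period $T$ and the mean $\bar\omega$ of its first component satisfy

$$
T<4+\tfrac12\ln111<6.4,\qquad
\bar\omega T>\frac{5\pi}4+1+\frac{\exp(5\pi/4)}{\sqrt2}>40,\qquad \bar\omega>6. \tag{7}
$$

The middle bound is the integral of $\omega$ over $[0,5\pi/4]$. Also $0\le\omega\le1+\exp(\pi)<25$, and the equation for $\psi$ gives $0<\psi<125$. For general $c$, the curve $cX$ is an orbit of the projected flow of $\Phi_c$.

The short steps will be governed by the scalar map

$$
f(t)=t-\Big(\theta+\frac{48}{t^2}\Big)(t-2),\qquad \theta=\frac\gamma2\in(0,1).
$$

Put $t_0=4$, so that $f(t_0)\in(-4,-2)$. Since $f(t)<t$ for $t>2$ and $f(t)\to\infty$ as $t\to\infty$, we can choose $t_{i+1}>t_i$ with $f(t_{i+1})=t_i$.

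Throughout this section, the constants in $O(\cdot)$ depend only on $\gamma$. For $t\ge3$ we have $f(t)=(1-\theta)t+O(1)$ and $f'(t)=1-\theta+O(t^{-2})$. Moreover,

$$
\frac1{1-\theta/2}\le\frac{t_{i+1}}{t_i}\le\frac{1+O(1/t_i)}{1-\theta}. \tag{8}
$$

Fix a sufficiently small $\delta>0$, depending only on $\gamma$. The constants in $O(\cdot)$ do not depend on this choice. Put

$$
\varepsilon=\frac4{\sqrt{t_n}},\qquad R=\sqrt{\frac{96}\gamma},\qquad \beta=\frac{32}{3\varepsilon^4},
$$

where $n\ge1$ is any integer with $n\varepsilon\le\delta^3$. By (8), all large $n$ qualify. Define

$$
A=\begin{pmatrix}
5\delta^2\varepsilon/R&(1-2\delta)\varepsilon/R&2\varepsilon/R&\varepsilon/R&0\\
-\delta&1/2&0&33/2&0\\
0&\varepsilon&2\varepsilon&1&-1\\
0&0&0&1&0\\
0&0&0&0&1
\end{pmatrix}
$$

and

$$
F(u)=A\big(u-(R,0,0,0,0)^T\big)+\big((\bar\omega-5)\delta^2\varepsilon,\ \delta\varepsilon,\ -(\tfrac32+\delta)\varepsilon^2,\ 2,\ 2\big)^T .
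$$

The problem is

$$
Mu+q=\beta F(u),\qquad M=\beta A,\qquad J=\{1,\dots,5\}. \tag{9}
$$

**Lemma 2.** *The matrix $M$ in* (9) *is a P-matrix, and $\kappa(M)\le C_1/\varepsilon$ with $C_1$ independent of $n$.*

*Proof.* The matrix $A$ is block triangular with diagonal blocks $\Gamma N$ and $I$, where

$$
\Gamma=\operatorname{diag}(\varepsilon/R,1,\varepsilon),\qquad
N=\begin{pmatrix}5\delta^2&1-2\delta&2\\-\delta&1/2&0\\0&1&2\end{pmatrix}.
$$

The diagonal of $N$ is positive. Its principal minors of order two are $\delta+\delta^2/2$, $10\delta^2$ and 1, and $\det N=\delta^2$. So $N$, $A$ and $M$ are P-matrices.

For diagonal $D_1\ge0$, the matrix $(\Gamma N+D_1)^{-1}=(N+\Gamma^{-1}D_1)^{-1}\Gamma^{-1}$ has norm at most $R/(\varepsilon\,m(N))$. Since $\|A\|=O(1)$, block inversion of $A+D$ gives the bound. ∎

### 4.2. One round of the algorithm

Call a point *admissible* if it has the form

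$$
\hat u=(R+\varepsilon\chi,\ \delta\varepsilon\omega,\ \delta\varepsilon\psi,\ 0,\ 0)^T \tag{10}
$$

with $|\chi|\le\frac12$ and $(\omega,\psi)\in[0,40]\times[0,200]$. A *round* consists of $n+2$ iterations.

**Lemma 3.** *Every step of a round that starts at an admissible point has $e_1\ge1$. The round ends at a point of the form* (10) *with*

$$
\begin{aligned}
(\omega^+,\psi^+)&=\big[(\omega,\psi)+h\,(\Phi_{1+\chi}(\omega,\psi)+O(\delta))\big]_+,\\
\chi^+&=\chi+h\delta^2(\omega-\bar\omega+O(\delta)),
\end{aligned}\tag{11}
$$

*for some $h\in[\varepsilon^2,2\varepsilon^2]$.*

*Proof.* Put $b=(0,\varepsilon,2\varepsilon,1,0)^T$ and $t=-\beta F_3(u)$. At the start,

$$
F_3(\hat u)=-\varepsilon^2\zeta,\qquad \zeta=\tfrac32+\delta(1-\omega-2\psi),
$$

so $t=t_n(1+O(\delta))$.

*The short steps.* We show by induction that $t$ takes successively the values $t_i(1+O(\delta))$ for $i=n,\dots,0$, and that the first $n+1$ steps produce points

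$$
u=\hat u+\lambda b+O(n\varepsilon^4),\qquad \lambda=O(\varepsilon^2),\qquad u_5=0. \tag{12}
$$

At any such point,

$$
\begin{aligned}
F_1&=(\bar\omega-5)\delta^2\varepsilon+O(\varepsilon^2),&F_4&=2+O(\varepsilon^2),\\
F_2&=\delta\varepsilon(1+\omega/2-\chi)+O(\varepsilon^2),\qquad&F_5&=2.
\end{aligned}\tag{13}
$$

By (7) and $\varepsilon\le\delta^3$, we have $\beta F_j>u_j$, and hence $e_j=u_j$, for $j\ne3$. In particular $e_1\ge1$.

Suppose that $t=t_i(1+\xi)$ with $|\xi|\le\frac14$, so $t\ge3$. Then $e=(u_1,u_2,-t,u_4,0)^T$ and

$$
A^Te=-t\,(0,\varepsilon,2\varepsilon,1,-1)^T+O(\varepsilon).
$$

Rule (5) gives

$$
a:=\gamma\rho\beta^2=\gamma\,\frac{R^2+t^2}{2t^2}(1+O(\varepsilon))=\Big(\theta+\frac{48}{t^2}\Big)(1+O(\varepsilon))\le7 .
$$

Since $g=\beta(F+A^Te)$ has a positive fifth component, $u_5$ stays zero, and

$$
u^+=u+\frac a\beta\big((0,\varepsilon t,2\varepsilon t,t-2,0)^T+O(\varepsilon)\big). \tag{14}
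$$

The projection affects only the error term here, because the displayed vector is nonnegative.

It follows that $t^+=f(t)+O(\varepsilon t)$. For $i\ge1$, the mean value theorem and (8) give $t^+=t_{i-1}(1+\xi^+)$ with

$$
|\xi^+|\le(1+O(1/t_i))|\xi|+O(\varepsilon).
$$

The series $\sum1/t_i$ converges, so $\xi=O(\delta+n\varepsilon)=O(\delta)$ throughout. Summing (14) and using $\sum_{i\le n}t_i/\beta=O(\varepsilon^2)$ gives (12). This completes the induction.

After $n+1$ steps, $t=f(4)+O(\delta)\in[-5,-1]$. Thus $F_3=O(\varepsilon^4)$. Evaluating $F_3$ at (12) then shows that

$$
u=\hat u+\varepsilon^2\zeta\,b+O(n\varepsilon^4). \tag{15}
$$

*The long step.* Now $\beta F_3\ge1>u_3$, so $e=u$ and $A^Te=\varepsilon v+O(\varepsilon^2)$, where

$$
v=\big(\delta^2(5-\omega),\ \ 1-2\delta+\tfrac12\delta\omega,\ \ 2,\ \ 1+\delta(\tfrac{33}2\omega+\psi),\ \ -\delta\psi\big)^T .
$$

We have $\|v\|^2=6+\delta(34\omega+2\psi-4)+O(\delta^2)$. The next iterate is $[u-h(F+A^Te)]_+$ with

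$$
h=\gamma\rho\beta=\frac{\gamma R^2}{\beta\varepsilon^2\|v\|^2}(1+O(\varepsilon))=\frac{9\varepsilon^2}{\|v\|^2}(1+O(\varepsilon))\in[\varepsilon^2,2\varepsilon^2].
$$

Multiplying the expansions of $\zeta$ and $\|v\|^2$ gives

$$
\varepsilon^2\zeta=h\sigma,\qquad \sigma=1+\delta(5\omega-\psi)+O(\delta^2). \tag{16}
$$

By (13), (15) and (16), the fourth and fifth components before projection are $h(\sigma-2+O(\delta))$ and $-h(2+O(\varepsilon))$. Both are projected to zero. Up to errors $O(h\varepsilon\delta^3)$, the first three components before projection differ from those of $\hat u$ by

$$
h\varepsilon\delta^2(\omega-\bar\omega),\qquad
h\varepsilon\big(\sigma-1+\delta(1+\chi-\omega)\big),\qquad
2h\varepsilon(\sigma-1).
$$

Substituting (16) gives (11). ∎

### 4.3. The long-run behaviour

Start at the point (10) with $(\omega,\psi)=(0,2)$ and $\chi=\chi_0\in[-\frac12,\frac12]$. Let $\chi_j$ and $X_j=(\omega_j,\psi_j)$ be the coordinates after $j$ rounds, and let $h_j$ be the step in (11). Let $j^*\le\infty$ be the first index with $|\chi_j|>\frac12$. We say that a *lap begins* at $i<j^*$ if the point has the form (10) with $\omega_i=0$ and $|\psi_i-2|\le\delta$.

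**Lemma 4.** *If a lap begins at $i$, there is a finite $i'$ with $i<i'\le j^*$ such that the points with indices $i,\dots,i'-1$ are admissible and $\chi_j-\chi_i=O(\delta^2)$ for $i\le j\le i'$. Either $i'=j^*$, or a lap begins at $i'$ and*

$$
\chi_{i'}=\chi_i+\delta^2\big(\bar\omega T\chi_i+O(\delta)\big). \tag{17}
$$

*Proof.* Put $c=1+\chi_i\in[\frac12,\frac32]$. The orbit $cX$ passes through $(0,2)$ while sliding. Let $\tilde X$ be this orbit with time shifted so that $\tilde X(0)=(0,2)$, and put $\tau_j=h_i+\dots+h_{j-1}$.

As long as $\tau_j\le T+1$ and the points are admissible, (11) gives $\chi_j-\chi_i=O(\delta^2)$ and

$$
X_{j+1}=[X_j+h_j\Phi_c(X_j)]_++O(\delta h_j).
$$

The values $\tilde X(\tau_j)$ satisfy the same recursion with error $O(h_j^2)$. The only exceptions are at most three steps during which sliding starts or ends, and there the error is $O(h_j)$. Since $[\,\cdot\,]_+$ is nonexpansive and $\Phi_c$ is Lipschitz, the discrete Gronwall inequality gives

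$$
X_j=\tilde X(\tau_j)+O(\delta). \tag{18}
$$

The orbit $\tilde X$ lies in $[0,37.5]\times[0,187.5]$. So the points remain admissible until time $T+1$ or index $j^*$, whichever comes first. If $j^*$ comes first, take $i'=j^*$.

Otherwise consider the times with $|\tau-T|\le\frac1{20}$. There $\tilde X(\tau)=(0,2\exp(2T-2\tau))$, and the first component of $\Phi_c(\tilde X)$ is below $-0.3$. By (11) and (18), $\omega_j=O(\delta)$ and $\omega_{j+1}\le[\omega_j-h_j/4]_+$. Hence $\omega_j$ is exactly zero whenever $|\tau_j-T|\le\frac1{40}$.

On this shorter interval, $\psi_j$ passes from above 2 to below 2 in increments $O(\varepsilon^2)$. Let $i'$ be the first index in it with $\psi_{i'}\le2$. A lap begins at $i'$, and (18) gives $\tau_{i'}=T+O(\delta)$. Finally,

$$
\sum_{j=i}^{i'-1}h_j(\omega_j-\bar\omega)=(c-1)\bar\omega T+O(\delta),
$$

which together with (11) proves (17). ∎

*Proof of Theorem 1.* By (7) and (17), a complete lap increases $\chi$ by at least $\delta^2$ if it begins with $\chi\ge\frac14$. It decreases $\chi$ by at least $\delta^2$ if it begins with $\chi\le-\frac14$. Within a lap, $\chi$ varies by $O(\delta^2)$. Therefore, for either sign,

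$$
\chi_i=\pm\tfrac12\ \text{ for some }i<j^*\quad\Longrightarrow\quad j^*<\infty\ \text{ and }\ \pm\chi_{j^*}>\tfrac12. \tag{19}
$$

We now use a shooting argument of Ważewski's type. Let $U_\pm$ be the set of $\chi_0\in[-\frac12,\frac12]$ for which $j^*<\infty$ and $\pm\chi_{j^*}>\frac12$. These sets are disjoint, and $\pm\frac12\in U_\pm$ by (19).

They are also relatively open. If $\chi_0\in U_+$, then $\chi_{j^*}>\frac12$, and (19) gives $\chi_j>-\frac12$ for all $j\le j^*$. The iteration map is continuous wherever $e\ne0$. So these finitely many strict inequalities persist for nearby starting points, which therefore also belong to $U_+$. The same argument applies to $U_-$.

An interval is connected, so some $\chi_0$ lies in neither set. For this start, every round begins at an admissible point. By Lemma 3 and (12), the iterates are bounded and $\|e(u^k)\|\ge1$ for all $k$.

It remains to obtain a prescribed norm $L$. In (9), $\beta\le\|M\|=O(\beta)$, and by (8) the values of $\beta$ for consecutive $n$ have bounded ratio. So for every $L$ above some $L_0(\gamma)$ we can choose $n$ with $\|M\|\le L=O(\|M\|)$. Append the $1\times1$ diagonal block $(L)$, with $6\in J$ and $q_6=u_6^0=0$. This changes neither the iteration nor $m(M)$. The new matrix has norm $L$, and by Lemma 2 its condition number is $O(C_1/\varepsilon)=O(C_1L^{1/4})$.

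For $L\le L_0$, take $J=\emptyset$, $q=0$ and $M=\operatorname{diag}(\nu S,L)$, where

$$
S=\begin{pmatrix}1&4&0\\0&1&4\\4&0&1\end{pmatrix},\qquad \nu=\min\{1/13,\ L/5\}.
$$

The matrix $S$ is a normal P-matrix of norm 5, so $\|M\|=L$ and $\kappa(M)\le\max\{13L_0,5\}/m(S)$. On the plane $u_1+u_2+u_3=u_4=0$, the matrix $M$ acts as multiplication by the complex number $\lambda=\nu(-1+2\sqrt3\,\mathrm i)$. An iteration multiplies $u$ by $(1+(1-\gamma)\lambda)/(1+\lambda)$. Since

$$
|1+(1-\gamma)\lambda|^2-|1+\lambda|^2=\gamma\nu\big(2-13(2-\gamma)\nu\big)>0,
$$

the iterates diverge from every nonzero point of this plane. ∎

### 4.4. The other step-size rules

**Theorem 2.** *For each $\gamma\in(0,2)$ there are a $3\times3$ P-matrix $M$, a vector $q$ and a point $u^0\ge0$ such that, for every $\beta\ge1$, the original and the modified method with $\gamma_k\equiv\gamma$ both cycle on the data $(\beta M,\beta q)$, $J=\{1,2,3\}$.*

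*Proof.* Put $a=61/\gamma-7/2>27$ and

$$
M=\begin{pmatrix}1&0&0\\-a-1&2&-1\\-a-1&-1&2\end{pmatrix},\qquad
q=\begin{pmatrix}a-1\\a+5/2\\a+5/2\end{pmatrix},\qquad
u^0=\begin{pmatrix}1\\1\\0\end{pmatrix}.
$$

The matrix is block triangular with positive definite diagonal blocks, so it is a P-matrix. For the scaled data, at $u^0$,

$$
w=\beta(a,\tfrac72,\tfrac12)^T,\qquad e=u^0,\qquad g=g_B=\beta(0,\tfrac{11}2,-\tfrac12)^T.
$$

Thus $\rho_{\rm prime}=2/(\gamma\beta)$, while (5) gives at most $2/(5\beta^2)$. Both rules use $\rho_{\rm prime}$ and produce $u^1=(1,0,1)^T$. The problem is symmetric in the last two indices, so $u^2=u^0$. ∎

## 5. Convergence Results

The next theorem shows that the exponent in Theorem 1 cannot be improved.

**Theorem 3.** *Let $M$ be a P-matrix with $L=\|M\|$ and $\kappa=\kappa(M)$, and suppose that*

$$
L\ge\frac{500\,\kappa^4}{2-\Delta_2}. \tag{20}
$$

*Then for all $J$, $q$, $u^0\in\Omega$ and $\gamma_k\in[\Delta_1,\Delta_2]$, the PC Algorithm satisfies*

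$$
\|u^k-u^*\|\le12\kappa^2\Big(1-\frac{\Delta_1}{32\kappa^2L}\Big)^{k/2}\|u^0-u^*\|. \tag{21}
$$

We follow the projection argument of [8, Theorem 3], with $u^*$ replaced by a proximal point of the quadratic program associated with (1). The use of a Moreau envelope as a Lyapunov function is taken from Davis and Drusvyatskiy [5]. The sign argument for the multipliers is classical [4].

*Proof.* Let $Z=\{z\in\Omega\mid Mz+q\in\Omega^+\}$. The function $Q(z)=z^T(Mz+q)$ is nonnegative on $Z$ and vanishes at $u^*$. Define

$$
V(u)=\min_{z\in Z}\Big\{\|u-z\|^2+\frac{Q(z)}{2L}\Big\}\le\|u-u^*\|^2 .
$$

Fix $u=u^k\ne u^*$ and a minimizer $z$. Put $x=u-z$, $w=Mu+q$ and $\bar w=Mz+q$.

The constraints are linear, so there are multipliers $\lambda\in\Omega$ and $\mu\in\Omega^+$ with $\lambda_i\bar w_i=\mu_iz_i=0$ for all $i$ and

$$
4Lx=M^Ty+\bar w-\mu,\qquad y=z-\lambda. \tag{22}
$$

Here $y_i(\bar w-\mu)_i=z_i\bar w_i+\lambda_i\mu_i\ge0$. With $Y=4\kappa\|x\|$, Lemma 1 and (22) give

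$$
\|y\|\le Y,\qquad \|\bar w-\mu\|\le2LY,\qquad Q(z)\le y^T(\bar w-\mu)\le2LY^2. \tag{23}
$$

In particular $V(u)\le2Y^2$.

Let $e=e(u)$, $g=g(u)$ and $s=w-e$. Then $s\in\Omega^+$, $u-e\in\Omega$ and $s^T(u-e)=0$. Consequently

$$
0\le(u-e-\lambda)^T(\bar w-s)=(x+y-e)^T(e-Mx).
$$

By (22), $g-\mu=4Lx+Mx+M^T(e-y)$. Combining these two relations gives

$$
\begin{aligned}
x^T(g-\mu)&\ge4L\|x\|^2+2x^TMx+\|e\|^2-e^T(x+y)\\
&\ge\frac{LY^2}{8\kappa^2}+\|e\|^2-\frac54\|e\|Y .
\end{aligned}\tag{24}
$$

Put $\alpha=\gamma_k\rho_k$, $p=u^{k+1}-u$, $d=(I+M^T)e$ and $r=[s-\mu]_+$. Then $g=d+s$. Since $s-r=\min\{s,\mu\}$ and $x^T\mu=u^T\mu$,

$$
x^T\mu+p^T(s-r)\ge(u+p)^T(s-r)\ge0 .
$$

The projection inequality therefore yields

$$
\begin{aligned}
\|u^{k+1}-z\|^2&\le\|x\|^2-\|p\|^2-2\alpha(x+p)^Tg\\
&\le\|x\|^2-2\alpha x^T(g-\mu)-\|p\|^2-2\alpha p^T(d+r)\\
&\le\|x\|^2-2\alpha x^T(g-\mu)+\alpha^2\|d+r\|^2 .
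\end{aligned}\tag{25}
$$

If $r_i>0$, then $e_i=u_i\ge0$, and so $r_i\le w_i-\mu_i$. Hence $\|r\|\le\|w-\mu\|\le\frac94LY$. Also $\alpha\|d\|^2=\gamma_k\|e\|^2$ and $\|d\|\ge m(M)\|e\|$. It follows that

$$
\alpha\|d+r\|^2\le\gamma_k\|e\|^2+9\kappa\|e\|Y+11\kappa^2Y^2. \tag{26}
$$

Let $\eta=2-\Delta_2$. Using $z$ as a trial point for $V(u^{k+1})$, we obtain from (24)–(26) and (20)

$$
\begin{aligned}
V(u^k)-V(u^{k+1})&\ge\alpha\Big(\frac{LY^2}{4\kappa^2}+\eta\|e\|^2-12\kappa\|e\|Y-11\kappa^2Y^2\Big)\\
&\ge\alpha Y^2\Big(\frac L{4\kappa^2}-\frac{58\kappa^2}\eta\Big)\ \ge\ \frac{\alpha LY^2}{8\kappa^2}.
\end{aligned}
$$

Since $\alpha\ge\Delta_1/(2L^2)$ and $Y^2\ge V(u^k)/2$,

$$
V(u^{k+1})\le\Big(1-\frac{\Delta_1}{32\kappa^2L}\Big)V(u^k). \tag{27}
$$

Finally we bound the error by $V$. Let $z'$ be $z$ with the components where $\bar w_i>0$ set to zero. For these components $z_i=y_i$, so $\|z-z'\|\le Y$. With $w^*=Mu^*+q$,

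$$
(z'-u^*)_i(w^*-\bar w)_i\ge0\ \text{ for all }i,\qquad M(z'-u^*)+(w^*-\bar w)=M(z'-z).
$$

Lemma 1 gives $\|z'-u^*\|\le\kappa Y$. Therefore

$$
\|u-u^*\|\le3\kappa Y=12\kappa^2\|x\|\le12\kappa^2\sqrt{V(u)} .
$$

Together with (27) and $V(u^0)\le\|u^0-u^*\|^2$, this proves (21). ∎

## 6. Conclusion

Fix $\gamma\in(0,2)$. Call $L$ *safe for $\kappa$* if the PC Algorithm with $\gamma_k\equiv\gamma$ converges from every $u^0\in\Omega$ on every P-matrix problem with $\|M\|=L$ and $\kappa(M)\le\kappa$. By Theorem 3, every $L\ge500\kappa^4/(2-\gamma)$ is safe. By Theorem 1, no $L\le(\kappa/C(\gamma))^4-1$ is safe. Theorem 2 shows that the guarantee is lost if rule (5) is replaced by the original or the modified rule.

A safe scale has a price. On the scalar problem $M=(L)$, $q=0$, $J=\{1\}$ with $L\ge1$, the iteration is

$$
u^{k+1}=\Big(1-\frac{2\gamma L}{(1+L)^2}\Big)u^k .
$$

For large $\kappa$, any safe normalization therefore needs at least of order $\kappa^4$ iterations per digit in the worst case. At the scale given by equality in (20), estimate (21) gives an asymptotic cost of $O(\kappa^6)$ iterations per digit.

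We have not closed the gap between these two iteration counts, nor found the best dependence of the threshold on $\gamma$. The starting point in Theorem 1 comes from a connectedness argument, and it remains open whether failure at scale $\kappa^4$ can occur on an open set of starting points.

## References

[1] J.H. Alcantara and C.-p. Lee, Global convergence and acceleration of projection methods for feasibility problems involving union convex sets, arXiv:2202.10052, 2022.

[2] I. Ben Gharbia and J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, *Mathematical Programming*, 134(2012), 349–364.

[3] X. Chen and S. Xiang, Perturbation bounds of P-matrix linear complementarity problems, *SIAM Journal on Optimization*, 18(2007), 1250–1265.

[4] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

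[5] D. Davis and D. Drusvyatskiy, Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions, arXiv:1802.02988, 2018.

[6] F. Facchinei and J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM Journal on Optimization*, 7(1997), 225–247.

[7] B.S. He, A projection and contraction method for a class of linear complementarity problems and its application in convex quadratic programming, *Applied Mathematics and Optimization*, 25(1992), 247–262.

[8] B.S. He, A modified projection and contraction method for a class of linear complementarity problems, *Journal of Computational Mathematics*, 14(1996), 54–63.

[9] L.Z. Liao and S. Wang, A self-adaptive projection and contraction method for linear complementarity problems, *Applied Mathematics and Optimization*, 48(2003), 169–180.

[10] M.V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM Journal on Control and Optimization*, 34(1996), 1814–1830.

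[11] D. Sun, A new step-size skill for solving a class of nonlinear projection equations, *Journal of Computational Mathematics*, 13(1995), 357–368.

[12] N.H. Xiu, On the linear convergence of PC-method for a class of linear variational inequalities, *Journal of Computational Mathematics*, 17(1999), 199–208.
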